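# A Short Proof of the Sample Complexity of Thompson Sampling for Graph Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph-structured best-arm identification, the mean rewards vary smoothly over a known graph, so that arms can share their samples. Iyadomi, Xu, Zhao and Chang bound the sample complexity of a Thompson Sampling algorithm for this problem by a graph-aware hardness. We give a short, self-contained proof of their bound, for the same algorithm and with the variance scale used in their proof. A single inequality on the estimation error gives both correctness and elimination, and a single count covers competitive and non-competitive arms. The argument needs no imported confidence interval, no imported bound on effective sample sizes, and no induction over arms. It also gives a stronger conclusion: any group of arms at small effective resistance from one another costs only as much as its hardest member.

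## 1 Introduction

In best-arm identification, a learner samples $K$ noisy arms until it can name the best one with probability at least $1-\delta$. Without side information each suboptimal arm must be ruled out separately, and the cost is governed by $\sum_i\Delta_i^{-2}$, where the $\Delta_i$ are the gaps.

A similarity graph can lower this cost. Thaker et al. [9] exploit the graph through a Laplacian-regularized estimator. Iyadomi, Xu, Zhao and Chang [5] combine that estimator with the TS-Explore algorithm of Wang and Zhu [11]. Their main result, Theorem 5 of [5], charges *competitive* arms individually and *non-competitive* arms collectively.

The proof in [5], the only one we know, takes two results from [9]: a confidence interval for each arm and a lower bound on effective sample sizes. It then derives an elimination threshold by a case analysis and an induction over arms, and counts the two classes of arms separately. The main difficulty lies in the imported interval, because the weights of the estimator depend on the noise when sampling is adaptive. In fact, that interval fails for some adaptive policies (Appendix B).

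Our proof uses neither imported result. It bounds the noise at an arm by an average of the variances at other arms, and observes that the algorithm's own disagreement margin controls those variances. Appendix A reviews earlier work and the origin of each tool.

**Our Contributions.**

1. **One error inequality (Section 3.1).** Lemma 2 holds under adaptive sampling and yields correctness and elimination in a few lines each. Elimination involves only the current round and also covers the optimal arm.

2. **One count (Section 3.2).** A single application of Cauchy–Schwarz replaces the imported bound on effective sample sizes. It bounds the pulls of any block of nearby arms, and the theorem of [5] is one choice of blocks.

The statement in [5] needs the variance scale and the parameter regime used in its own proof. Its maximum over non-competitive arms must also be taken once per connected component, as in [9]. Appendix B shows that the statement is false without these conventions. The complete proof is in Appendix C.

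## 2 Preliminaries

There are $K\ge2$ arms. The $s$-th pull, of arm $\pi_s$, returns a fresh $\sigma$-sub-Gaussian reward $X_s$ with mean $\mu_{\pi_s}$, where $\sigma>0$. The best arm $a^\star$ is unique. We set $\Delta_i=\mu_{a^\star}-\mu_i$ for $i\neq a^\star$, and $\Delta_{a^\star}=\min_{i\ne a^\star}\Delta_i$.

**Graph representation of arms.** The arms are the vertices of an undirected graph $G$ with weights $A_{jl}\ge0$ and Laplacian $L_G$. We assume
$$\mu^\top L_G\mu=\sum_{\{j,l\}}A_{jl}(\mu_j-\mu_l)^2\le\varepsilon^2 .$$
For $i,j$ in the same component, the effective resistance $R(i,j)$ is the least $R\geq 0$ such that $(f_i-f_j)^2\le R\,f^\top L_Gf$ for all $f$. Between components it is infinite. The influence factor $\mathcal J(i,G)$ of [9] is $1/\max_jR(i,j)$, with $j$ ranging over the component of $i$. It is $0$ for an isolated arm.

**Notation.** Time $t$ counts the pulls made so far, and we omit it when it is fixed. Let $N$ be the diagonal matrix of the pull counts $N_i$, and let $N(B)=\sum_{i\in B}N_i$. Once every component has been sampled, $V=N+\rho L_G$ is positive definite for each $\rho>0$. Put
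$$\Gamma=V^{-1},\qquad v_i=\Gamma_{ii},\qquad P=\Gamma N,\qquad S=\sum_{s\le t}(X_s-\mu_{\pi_s})e_{\pi_s},\qquad z=\Gamma S .$$
The effective sample size $t_{\mathrm{eff},i}$ of [5, 9] is $1/v_i$, and the estimator is
$$\widehat\mu=\Gamma\sum_{s\le t}X_se_{\pi_s}=P\mu+z .$$

Fix $0<\delta\le q\le0.1$, and let $\phi$ be the value that a standard Gaussian exceeds with probability $q$. As in Appendices C and D of [5], set
$$L_1=\log\frac{12K^2t^2}{\delta},\qquad M=\lfloor L_1/q\rfloor,\qquad L_2=L_1+\log M,$$
$$\beta=2\sigma\sqrt{14L_1}+\sqrt\rho\,\varepsilon,\qquad C=2\beta^2/\phi^2 .$$
We also write
$$w_i=\phi\sqrt{Cv_i}=\beta\sqrt{2v_i},\qquad F(t)=144\,C(t)L_2(t).$$
The function $F$ is nondecreasing and grows polylogarithmically.

## 3 Main Results

We first analyze a single round and then count rounds.

### 3.1 Correctness and Elimination

> **Algorithm 1** (TS-Explore on a graph [5]). Pull one arm in each component, then repeat:
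>
> 1. Compute $\widehat\mu$, $v$ and the leader $b=\arg\max_i\widehat\mu_i$.
> 2. Draw independent $\theta_i^m\sim\mathcal N(\widehat\mu_i,Cv_i)$ for $i\in[K]$ and $m\in[M]$.
> 3. If $b$ maximizes every vector $\theta^m$, return $b$.
> 4. Otherwise choose $(m,c)$ maximizing $\theta_c^m-\theta_b^m$, and pull whichever of $b,c$ has the larger $v$.

Let $U$ be the leader's estimate plus the largest disagreement margin:
$$U=\widehat\mu_b+\max_{m,j}(\theta_j^m-\theta_b^m).$$
Thus $U\ge\widehat\mu_b$, with equality exactly when the algorithm stops. The good events require that, in every round,
$$\begin{aligned}
G_0:&\quad z_i^2\le9\sigma^2L_1\,(Pv)_i&&\text{for all }i,\\
G_1:&\quad|\theta_i^m-\widehat\mu_i|\le\sqrt{2CL_2v_i}&&\text{for all }i,m,\\
G_2:&\quad\sqrt{w_j^2+w_b^2}\le U-\widehat\mu_j&&\text{for all }j\ne b .
\end{aligned}$$

**Lemma 1.** *The event $\mathcal E=G_0\cap G_1\cap G_2$ has probability at least $1-\delta$.*

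Event $G_0$ bounds the noise by the variances, while $G_2$ bounds the variances by the estimates. Together they give the inequality on which the proof rests.

**Lemma 2 (Estimation error).** *On $\mathcal E$, in each round there is $\alpha\in(0,1)$ such that every arm $i$ satisfies*
$$|\widehat\mu_i-\mu_i|<(1-\alpha)\frac{w_i}{\sqrt2}+\alpha\frac{h_i}{2},\qquad\text{where } h_i=\max\{w_b,\;U-\mu_i\}. \tag{1}$$

**Theorem 3 (Correctness).** *On $\mathcal E$, Algorithm 1 can return only $a^\star$.*

**Lemma 4 (Elimination).** *On $\mathcal E$, if step 4 selects arm $i$ at time $t$, then $v_i\ge2\Delta_i^2/F(t)$.*

### 3.2 Sample Complexity

**Lemma 5.** *If $B$ is a set of arms in one component, $N(B)>0$ and $i\in B$, then*
$$v_i\le\frac1{N(B)}+\frac1\rho\max_{j\in B}R(i,j).$$

For a partition $\mathcal B$ of the suboptimal arms into blocks, define its *hardness* and its *horizon* by
$$H=\sum_{B\in\mathcal B}\max_{i\in B}\Delta_i^{-2},\qquad T=\min\{t\in\mathbb N:\ t>1+|\mathcal B|+2HF(t)\}.$$

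**Theorem 6 (Sample complexity).** *Suppose that $R(i,j)\le\rho\Delta_i^2/F(T)$ whenever $i$ and $j$ share a block. Then, with probability at least $1-\delta$, Algorithm 1 returns $a^\star$ after fewer than $T$ pulls.*

Now split the suboptimal arms into a competitive set $\mathcal H$ and a non-competitive set $\mathcal N$. Take as blocks the singletons of $\mathcal H$ and the nonempty intersections of $\mathcal N$ with the components $Q$ of $G$. Let $T$ be the horizon of this partition. Its hardness is
$$H_{\rm graph}=\sum_{i\in\mathcal H}\Delta_i^{-2}+\sum_{Q:\,Q\cap\mathcal N\ne\emptyset}\ \max_{i\in Q\cap\mathcal N}\Delta_i^{-2}.$$
When $\mathcal N$ meets a bounded number of components, this is, up to a constant, the expression $\sum_{\mathcal H}\Delta_i^{-2}+\max_{\mathcal N}\Delta_i^{-2}$ printed in [5].

In [5], an arm is non-competitive when $\rho\mathcal J(i,G)\Delta_i^2$ is at least a constant times $CL_2$ at the horizon. Equation (16) there gives the constant $372$. We need only
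$$\rho\,\mathcal J(i,G)\,\Delta_i^2\ge144\,C(T)L_2(T)\qquad\text{for all }i\in\mathcal N. \tag{2}$$

**Corollary 7 (Theorem 5 of [5]).** *Assume (2), with gaps at most $1$, $\sigma=O(1)$ and $\rho\varepsilon^2=O(L_1(T))$. For every $q\in[\delta,0.1]$, with probability at least $1-\delta$, Algorithm 1 returns $a^\star$ after*
$$O\!\left(H_{\rm graph}\Big(\log\frac1\delta+\log(KH_{\rm graph})\Big)\frac{\log(1/\delta)}{\log(1/q)}+H_{\rm graph}\frac{\log^2(KH_{\rm graph})}{\log(1/q)}\right)$$
*pulls. For $q=\delta$ this is $O\big(H_{\rm graph}\log\frac1\delta+H_{\rm graph}\log^2(KH_{\rm graph})\big)$.*

The conditions on the gaps, $\sigma$ and $\rho\varepsilon^2$ serve only to express $T$ in this form. Theorem 6 holds without them.

## 4 Conclusion

The sample-complexity theorem of [5] follows from one error inequality and one count over blocks. The proof accounts for adaptive sampling without enlarging the algorithm's variance scale. It uses the nonnegativity of $V^{-1}$, so it does not address the extension to general positive semidefinite kernels that [5] also considers.

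## A Related Work

**Pure exploration and Thompson Sampling.** The algorithm and the target bound are those of [5], which builds on [11]. Event $G_1$ comes from [11], and $G_2$ is a variant of its anti-concentration event. Bounding gaps by the widths of a leader and a challenger is familiar from LUCB [6] and UGapE [3].

**Graph-structured bandits.** Laplacian regularization was used for bandits in [10]. The effective sample size, the influence factor and the competitive/non-competitive split are due to [9]. Lemma 5 plays the role of their effective-sample bound. Their complexity bound is optimized over subgraphs, which anticipates our freedom to choose the blocks.

**Confidence bounds under adaptive sampling.** Averaging exponential supermartingales over an independent random vector is the method of mixtures. With a Gaussian vector it gives the bounds of [1], which contain a log-determinant. Lower bounds in [8, 4] show that adaptivity has a real price in general regression problems. We average over the occupation times of a random walk instead, a choice we have not seen used for this purpose.

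**Random walks and Hardy inequalities.** The interpretation of $P$ through absorbed random walks appears in [12]. The second moment in (3) is a case of Kac's formula [2]. Inequality (5) is a Hardy inequality, proved by the standard ground-state argument (see [7]). We derive each of these facts where it is used.

## B Discussion of the Statement and the Earlier Proof

Nothing in this appendix is needed for the proofs.

**The variance scale.** The main text of [5] uses $C=L_1/\phi^2$, and its Appendix C replaces this by the scale adopted here. The replacement is necessary. Take two isolated Gaussian arms with means $0$ and $1$, and let $\sigma\to\infty$. With a scale independent of $\sigma$, the algorithm stops after two pulls with probability tending to $1$, and its error probability tends to $1/2$.

**The size of $\rho\varepsilon^2$.** The last step of the proof in [5] substitutes $C=O(L_1/\phi^2)$, which is the regime of Corollary 7. Some such restriction is needed. For two isolated arms with constant rewards $0$ and $1$, every $\varepsilon$ is valid. On $G_2$, stopping requires $1\ge w_1^2+w_2^2\ge4\rho\varepsilon^2/t$.

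**One maximum per component.** Take an isolated arm of mean $1$ and $n$ disjoint edges whose endpoints have mean $0$, with $\varepsilon=0$. For large edge weights all suboptimal arms are non-competitive. A single maximum would give $O(\log^2n)$ pulls for fixed $\delta$, but initialization alone takes $n+1$.

**The imported confidence interval.** For $\varepsilon=0$ and $\sigma=1$, the interval used in [5] has radius $O(\sqrt{v_i\log(Kt/\delta)})$. Consider a unit-weight star with center $0$ and $n$ leaves, with $\rho=1$, $\mu=0$ and uniform $\pm1$ rewards. Pull each leaf once, and once more if its first reward was $+1$. Eliminating the leaf coordinates from the linear system gives
$$\frac1{v_0}=\sum_{j=1}^n\frac{N_j}{N_j+1}\ge\frac n2,\qquad\widehat\mu_0=v_0\sum_{j=1}^n\frac{S_j}{N_j+1}\ \longrightarrow\ \frac{-1/12}{7/12}=-\frac17$$
almost surely, while the radius tends to $0$. This policy is not Algorithm 1, but it shows that the interval cannot be invoked for an adaptive policy without further argument. This is why $G_0$ involves $Pv$ in place of $v$.

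**The gain from general blocks.** An arm in the component of $a^\star$ has $\rho\mathcal J(i,G)\Delta_i^2\le\rho\varepsilon^2<F(T)$, so it never satisfies (2). On a connected graph, $H_{\rm graph}$ is therefore the classical hardness. Theorem 6 can do much better. Attach $a^\star$ by one unit edge to a unit-weight clique of $K-1$ arms with common gap $\Delta$, and take $\varepsilon=\Delta$. Resistances within the clique equal $2/(K-1)$. With the other parameters fixed and $K$ large, the clique is a valid block, so $H=\Delta^{-2}$ while $H_{\rm graph}=(K-1)\Delta^{-2}$.

## C Proofs for the Graph-Smooth Model

**The killed walk.** Fix the counts $N$ and an arm $i$. Start a continuous-time walk at $i$ that jumps from $j$ to $l$ at rate $\rho A_{jl}$ and is killed at rate $N_j$ while at $j$. Its generator is $-V$. By the Markov property, the total time $\ell_j$ that it spends at $j$ satisfies
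$$\mathbb E\,\ell_j=\int_0^\infty(e^{-sV})_{ij}\,ds=\Gamma_{ij},\qquad\mathbb E\,\ell_j^2=2\int_0^\infty\!\!\int_0^\infty(e^{-sV})_{ij}(e^{-s'V})_{jj}\,ds\,ds'=2\Gamma_{ij}v_j. \tag{3}$$
Restarting at the first visit to $j$ gives $\Gamma_{ij}=\Pr(\text{the walk visits }j)\,v_j$. Since $\Gamma$ is symmetric and $V\mathbf 1=N\mathbf 1$, it follows that
$$0\le\Gamma_{ij}\le v_i,\qquad P\text{ is a stochastic matrix},\qquad N_iv_i\le\sum_j\Gamma_{ij}N_j=1\le tv_i. \tag{4}$$

**Proof of Lemma 1.** If the algorithm stops, let it keep pulling arm $1$ and drawing samples, so that all later rounds are defined. Fix a round $t$.

*Event $G_0$.* For a fixed vector $y$, the variable
$$Z(y)=\exp\big(y^\top S-\tfrac12\sigma^2y^\top Ny\big)$$
has mean at most $1$, since each pull contributes a factor of conditional mean at most $1$.

Fix $i$. Independently of the bandit, draw an unkilled walk from $i$ and independent standard exponentials $Y_1,\dots,Y_K$. For $j$ in the component of $i$ and $n\in[t]$, let $\ell^{j,n}$ be the vector of occupation times at the moment when the time spent at $j$ reaches $Y_j/n$. These at most $Kt$ vectors are independent of the data.

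Given the counts, we obtain the killed walk by stopping as soon as the time spent at some sampled arm $j$ reaches $Y_j/N_j$. Hence *whatever the data are, $\ell$ is one of the vectors $\ell^{j,n}$.* Put $s_i=(Pv)_i$, and let $\mathbb E'$ average over the walk and the $Y_j$ only. For fixed $\lambda\in\mathbb R$, equation (3) and Jensen's inequality give
$$\exp(\lambda z_i-\lambda^2\sigma^2s_i)=\exp\big(\mathbb E'\log Z(\lambda\ell)\big)\le\mathbb E'Z(\lambda\ell)\le\sum_{j,n}\mathbb E'Z(\lambda\ell^{j,n}).$$
The right side has mean at most $Kt$.

Apply Markov's inequality for each $i$ and each $\lambda=\pm\sqrt{2kL_1}/\sigma$ with $k\in[t]$. Except with probability $2K^2t^2e^{-2L_1}\le e^{-L_1}$, all the exponents on the left are at most $2L_1$, that is,
$$|z_i|\le\sigma\sqrt{2L_1s_i}\,\Big(\sqrt{ks_i}+\frac1{\sqrt{ks_i}}\Big)\qquad\text{for all }i\in[K],\ k\in[t].$$
By (4), $s_i$ is an average of $v_j$ over sampled arms and lies in $[1/t,1]$. So we may take $k=\lceil1/s_i\rceil$. Then $ks_i\in[1,2]$, the bracket is at most $3/\sqrt2$, and the inequality in $G_0$ follows.

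*Events $G_1$ and $G_2$.* Condition on the past. By the Gaussian tail bound, $G_1$ fails at time $t$ with probability at most $2KMe^{-L_2}=2Ke^{-L_1}$. For $j\ne b$, each draw independently satisfies
$$\theta_j^m-\theta_b^m\ge\widehat\mu_j-\widehat\mu_b+\sqrt{w_j^2+w_b^2}$$
with probability $q$, and one such draw gives the inequality in $G_2$ for $j$. So $G_2$ fails at time $t$ with probability at most $K(1-q)^M\le2Ke^{-L_1}$.

The total failure probability is at most $\sum_t5Ke^{-L_1(t)}<\delta$. ∎

**Proof of Lemma 2.** Fix $i$. For $k\ge0$ define the seminorm $\|x\|_k^2=\sum_j(P^k)_{ij}x_j^2$, so that $\|x\|_0=|x_i|$. Let $f=\mu-\mu_i\mathbf 1$.

*Smoothness.* We first show that
$$\|f\|_k^2\le k\,v_i\,\rho\varepsilon^2. \tag{5}$$
Let $g=\sum_{n<k}P^n\Gamma e_i$, whose entries lie in $[0,kv_i]$ by (4). Since $P^n\Gamma=\Gamma(P^\top)^n$ and $\rho L_G\Gamma=I-P^\top$, telescoping gives $\rho L_Gg=e_i-(P^\top)^ke_i$. Take $\kappa>kv_i$ and $u=\kappa\mathbf 1-g$, so that $0<u_j\le\kappa$. As $f_i=0$,
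$$\frac{\|f\|_k^2}{\kappa}\le\sum_j\frac{f_j^2}{u_j}(\rho L_Gu)_j=\rho\sum_{\{j,l\}}A_{jl}\Big(f_j^2+f_l^2-f_j^2\frac{u_l}{u_j}-f_l^2\frac{u_j}{u_l}\Big)\le\rho\sum_{\{j,l\}}A_{jl}(f_j-f_l)^2 ,$$
by the AM–GM inequality. The right side is at most $\rho\varepsilon^2$, and letting $\kappa\downarrow kv_i$ proves (5).

*Recursion.* Put
$$\gamma=\frac{\sqrt\rho\,\varepsilon}{\beta},\qquad\eta=\frac{3\sigma\sqrt{L_1}}{\sqrt2\,\beta}=\frac{3(1-\gamma)}{\sqrt{112}}<\frac27(1-\gamma),\qquad d=\widehat\mu-\mu_i\mathbf 1=Pf+z .$$
Jensen's inequality and (5) give $\|Pf\|_k\le\|f\|_{k+1}\le\sqrt{k+1}\,\gamma w_i/\sqrt2$. Event $G_0$ gives $\|z\|_k\le\eta\|w\|_{k+1}$. Moreover $w_j\le h_i+|d_j|$ for every $j$: this is immediate for $j=b$, and otherwise $G_2$ gives $w_j\le U-\widehat\mu_j=(U-\mu_i)-d_j$. Therefore
$$\|d\|_k\le\sqrt{k+1}\,\frac{\gamma w_i}{\sqrt2}+\eta h_i+\eta\|d\|_{k+1}.$$
The sequence $\|d\|_k$ is bounded by $\max_j|d_j|$, and $\sqrt{k+1}\le(3/2)^k$. Iterating from $k=0$ yields
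$$|\widehat\mu_i-\mu_i|\le\frac{\gamma w_i/\sqrt2+\eta h_i}{1-3\eta/2}.$$
Since $\gamma+2\eta<1-3\eta/2$, this implies (1) with $\alpha=2\eta/(1-3\eta/2)$. ∎

**Proof of Theorem 3.** At stopping, $U=\widehat\mu_b$. By (1), $U-\mu_b<h_b$, so $h_b=w_b$. Since $\mu_{a^\star}\ge\mu_b$, also $h_{a^\star}=w_b$. If $b\ne a^\star$, adding (1) for these two arms gives
$$U-\widehat\mu_{a^\star}\le|\widehat\mu_b-\mu_b|+|\widehat\mu_{a^\star}-\mu_{a^\star}|<(1-\alpha)\frac{w_{a^\star}+w_b}{\sqrt2}+\alpha w_b\le\sqrt{w_{a^\star}^2+w_b^2},$$
contradicting $G_2$. ∎

**Proof of Lemma 4.** Let $r=\sqrt{2CL_2v_i}$. The pull rule gives $v_i=\max\{v_b,v_c\}$, and $\phi^2\le2\log(1/q)\le2L_2$, so $w_b,w_c\le r$. By $G_1$ and the choice of $c$,
$$U\le\widehat\mu_c+2r\le\widehat\mu_b+2r.$$
For $j\in\{b,c\}$ we thus have $h_j\le2r+|\widehat\mu_j-\mu_j|$. Substituting in (1) gives $|\widehat\mu_j-\mu_j|\le2r$, and hence $\mu_j\ge U-4r$.

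Also $\mu_{a^\star}\le U+2r$. Otherwise $a^\star\ne b$, because $\mu_b\le\widehat\mu_b+2r\le U+2r$, and $h_{a^\star}=w_b$. Then (1) and $G_2$ give
$$\mu_{a^\star}<\widehat\mu_{a^\star}+\sqrt{w_{a^\star}^2+w_b^2}\le U,$$
a contradiction.

Both $b$ and $c$ therefore have means within $6r$ of the optimum. At least one of them is suboptimal, so $\Delta_i\le6r$ even when $i=a^\star$. Squaring gives $\Delta_i^2\le F(t)v_i/2$. ∎

**Proof of Lemma 5.** Let $g=\Gamma e_i$, so that $g_i=g^\top Vg=v_i$. Choose $j\in B$ minimizing $|g_j|$. By the definition of resistance and Cauchy–Schwarz,
$$v_i=g_j+(g_i-g_j)\le\sqrt{\frac{g^\top Ng}{N(B)}}+\sqrt{R(i,j)\,g^\top L_Gg}\le\sqrt{\frac1{N(B)}+\frac{R(i,j)}\rho}\;\sqrt{v_i}.\qquad∎$$

**Proof of Theorem 6.** Work on $\mathcal E$, add $\{a^\star\}$ as one more block, and suppose that the algorithm makes $T$ pulls. Each block lies in one component, since its resistances are finite.

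Consider any of these $T$ pulls, of an arm $i$ in a block $B$ that has already been sampled. It is not an initial pull, so Lemmas 4 and 5 show that just before it,
$$\frac{2\Delta_i^2}{F(T)}\le v_i\le\frac1{N(B)}+\frac{\Delta_i^2}{F(T)},\qquad\text{hence}\qquad N(B)\le\frac{F(T)}{\Delta_i^2}.$$
So $B$ receives at most $1+F(T)\max_{i\in B}\Delta_i^{-2}$ of the $T$ pulls. Summing over blocks and using $\Delta_{a^\star}^{-2}\le H$ gives $T\le1+|\mathcal B|+2HF(T)$, contrary to the definition of $T$. The algorithm therefore stops earlier. Theorem 3 and Lemma 1 complete the proof. ∎

**Proof of Corollary 7.** Singletons satisfy the hypothesis of Theorem 6 trivially. The other blocks satisfy it by (2), since $R(i,j)\le1/\mathcal J(i,G)$. It remains to estimate $T$, with $H=H_{\rm graph}\ge|\mathcal B|\ge1$.

Minimality gives $T\le3H+2HF(T)$. We have $L_2\le3L_1$ because $q\ge\delta$, and $\beta(T)^2=O(L_1(T))$ by assumption. Also $\phi^2=\Omega(\log(1/q))$, since $\phi^2/\log(1/q)$ is continuous and positive on $(0,0.1]$ and tends to $2$ as $q\to0$. Hence
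$$T=O\big(H\,L_1(T)^2/\log(1/q)\big).$$
Put $\Lambda=\log(KH/\delta)$ and write $T=yH\Lambda^2/\log(1/q)$. If $y\ge1$, then $L_1(T)=O(\Lambda+\log y)$, so $y=O((1+\log y)^2)$ and $y=O(1)$. Thus $T=O(H\Lambda^2/\log(1/q))$. The stated bound follows from
$$\Lambda^2\le2\Big(\log\frac1\delta+\log(KH)\Big)\log\frac1\delta+2\log^2(KH).\qquad∎$$
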